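# Beyond the Invariant Core: Recovering the Koopman Lattice of Analytically Linearizable Limit Cycles from Polynomial Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

The Koopman eigenvalues attached to an attracting limit cycle form a lattice generated by its frequency and Floquet exponents. Polynomial dictionaries generally contain none of the nonconstant eigenfunctions. Experiments with Filtered Extended Dynamic Mode Decomposition nevertheless suggest that the $L^2(\mu)$ projector approximates this lattice.

We prove two recovery theorems for analytically linearizable cycles, a class containing every hyperbolic attracting cycle of a planar analytic flow. The first holds at a fixed time step, for polynomials of degree at most $n$ on $\mathbb R^d$. It uses $O(n^{2d}\log n)$ independent snapshots, drawn from a density bounded below on a compact, forward-invariant Lipschitz neighborhood of the cycle within its basin. We give the orthogonal projector a small random tilt and filter its range with a decreasing residual tolerance. For noiseless data, with high probability, the retained eigenvalues number a fixed fraction of the dictionary size, and each is exponentially close to a lattice point of order $O(n)$. The theorem also covers bounded measurement errors and analytically linearizable attracting tori.

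The second theorem needs neither tilt nor filter. For Fourier–polynomial dictionaries on a sufficiently thin, strictly trapping tube with an analytic density, the eigenvalues of the orthogonally projected generator converge exponentially to the lattice on bounded sets, with the correct multiplicities and no pollution.

## 1 Introduction

The Koopman operator $Kf=f\circ F$ describes a nonlinear map $F$ through its linear action on observables. Near a planar attracting limit cycle, one eigenfunction records the asymptotic phase and another records the decay toward the cycle. Their products have the exponents

$$\Lambda_{\rm lc}=\{ik\omega+j\sigma:\ k\in\mathbb Z,\ j\in\mathbb N\},$$

where $\omega$ is the frequency and $\sigma<0$ is the Floquet exponent [1]. Recovering this lattice from snapshots is a standard test for Extended Dynamic Mode Decomposition (EDMD) [2].

General convergence results for EDMD do not exclude spurious or missing eigenvalues [3]. One remedy is to search the dictionary for exactly or approximately invariant subspaces [4, 5]. Chen, Mezić and Tang [6] instead allow non-invariant ranges and oblique projections. Their Projected Koopman Operator Approximation (PKOA) framework preserves every eigenpair with nonzero eigenvalue that already lies in the dictionary. For the Van der Pol oscillator this guarantee covers only the constants. Yet they observe that the $L^2(\mu)$ projector approximates $\Lambda_{\rm lc}$ when the samples concentrate near the cycle. Can a projection provably recover the lattice, and nothing else, from such a dictionary?

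There are two obstacles.

First, the lattice is not isolated in the $L^2(\mu)$ spectrum. If $y$ is the amplitude eigenfunction, then $|y|^\zeta$ is an eigenfunction whenever $\operatorname{Re}\zeta>0$. A residual test with a fixed tolerance therefore accepts a whole disc as the dictionary grows.

Second, good approximation of an eigenfunction does not by itself give a nearby eigenvalue of a non-normal compression. The general bound for an $N$-dimensional space is the $N$th root of the approximation error [7]. Here the error is $e^{-cn}$ and $N$ has order $n^d$, so that bound does not tend to zero.

We overcome the first obstacle with a rigidity estimate: a polynomial whose residual is sufficiently small relative to its degree is close to a combination of lattice eigenfunctions. We overcome the second by using the freedom in the projection.

**Contributions.** All results assume analytic linearizability (Assumption 1).

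(i) **Recovery at a fixed time step.** Under the sampling conditions of Assumption 2, a randomly tilted and filtered projection recovers a growing part of the lattice and retains no spurious eigenvalue (Theorem 1). With noiseless data, a fixed fraction of all $N$ eigenvalues can be recovered to exponential accuracy. Measurement errors of size $\varepsilon$ cost $\varepsilon$ times a power of $\log(1/\varepsilon)$ in any fixed annulus (Corollary 1).

(ii) **Convergence of the orthogonal projector.** For the generator, with Fourier–polynomial dictionaries and an analytic density on a thin, strictly trapping tube, the unmodified $L^2(\mu)$ projector recovers the lattice without pollution (Theorem 2). The tube stays fixed as the dictionary grows.

(iii) **Selection by the sampling region.** For the Van der Pol oscillator, we identify invariant sampling regions on which the filter returns the limit-cycle lattice, the equilibrium lattice (after time reversal), or only eigenvalues tending to $1$ (Section 5).

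**Other related work.** Lattices at equilibria are treated by analytic EDMD [8], JetEDMD [9, 10] and kernel methods [11]. Spectral convergence of EDMD is also known for classes of analytic expanding maps [12, 13]. Floquet multipliers are extracted from period-sampled data in [14]. We know of no earlier theorem that recovers the off-attractor lattice of a limit cycle, without pollution, from growing polynomial dictionaries.

Several ingredients have precedents. The residual is that of ResDMD [15]. Random projections are used for singular pencils in [16] and for stabilizing the Rayleigh–Ritz procedure in [17]. Our Gaussian estimate is of the kind used in [18]. The rigidity estimate is a quantitative version, for approximate polynomial solutions, of the classical Taylor-remainder argument for uniqueness of smooth eigenfunctions; see [19]. The last step of Theorem 2 follows the standard compactness method of spectral approximation [20].

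**Outline.** Section 2 fixes the setting. Section 3 defines the filtered operator and proves the rigidity estimate. Section 4 proves the convergence theorems. Section 5 treats the Van der Pol oscillator, and Section 6 concludes.

## 2 Preliminaries

**Notation.** Let $\mathcal G_n$ be the complex polynomials of total degree at most $n$ on $\mathbb R^d$, and let $N=\dim\mathcal G_n$. We write $\|f\|_D=\sup_D|f|$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. For integer vectors, $|k|$ is the $\ell^1$ norm. Positive constants $C,c$ depend only on the system, the sampling region and the sampling measure.

### 2.1 Koopman lattices

**Assumption 1 (Linearizable attractor).** The map $F$ is real analytic and sends an open set $\mathcal B\subset\mathbb R^d$ into itself. There is a real-analytic diffeomorphism $(\vartheta,y)$ from $\mathcal B$ onto an open neighborhood of $\mathbb T^p\times\{0\}$ in $\mathbb T^p\times\mathbb R^q$, with $p+q=d$, such that

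$$\vartheta\circ F=\vartheta+\varphi,\qquad y\circ F=My.$$

The matrix $M$ is diagonalizable over $\mathbb C$, with eigenvalues $0<|\lambda_j|<1$.

The attractor $\Gamma=\{y=0\}$ is an equilibrium for $p=0$, a cycle for $p=1$, and a torus for $p\ge2$. Let $s_1,\dots,s_q$ be independent complex linear forms in $y$ with $s_j\circ F=\lambda_js_j$. Put $|s|=\max_j|s_j|$ and $\lambda_*=\max_j|\lambda_j|$. For $\nu=(k,\alpha)\in\mathbb Z^p\times\mathbb N^q$, the lattice eigenpairs are

$$\psi_\nu=e^{ik\cdot\vartheta}s^\alpha,\qquad z_\nu=e^{ik\cdot\varphi}\lambda^\alpha.$$

**Remark 1 (Limit cycles of flows).** Consider an attracting hyperbolic cycle of an analytic flow $\Phi^t$, with period $2\pi/\omega$. Suppose its transverse monodromy is diagonalizable, has no negative multiplier, and has no multiplier equal to a product of two or more multipliers. These conditions are automatic in the plane.

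Poincaré's theorem gives an analytic chart $\chi_0$ on an isochron in which the period map is $e^{2\pi B/\omega}$, with $B$ real and diagonalizable over $\mathbb C$. The chart $\chi(\omega t,y)=\Phi^t\chi_0(e^{-tB}y)$, extended along the flow, gives

$$\dot\vartheta=\omega,\qquad \dot s_j=\sigma_js_j,\qquad\operatorname{Re}\sigma_j<0\tag{1}$$

on the basin; see also [21]. Thus Assumption 1 holds for $F=\Phi^{\Delta t}$, for every $\Delta t>0$.

### 2.2 EDMD and residuals

**Assumption 2 (Sampling).** The set $D\subset\mathcal B$ is the closure of a bounded Lipschitz domain, with $\Gamma\subset\operatorname{int}D$ and $F(D)\subset D$. The probability measure $\mu$ on $D$ dominates a positive multiple of Lebesgue measure. The points $x_1,\dots,x_m$ are independent with law $\mu$. The recorded pairs satisfy $|\tilde x_i-x_i|\le\varepsilon$ and $|\tilde x_i^+-F(x_i)|\le\varepsilon$.

The errors are otherwise arbitrary. Give $\mathbb C^m$ the root-mean-square norm, and set

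$$Xf=(f(\tilde x_i))_i,\qquad Yf=(f(\tilde x_i^+))_i,\qquad \|f\|=\|Xf\|.$$

We work on the event that $X$ is injective on $\mathcal G_n$ (Lemma 1), and take adjoints in these norms. Define

$$A_E=X^*Y,\qquad R=Y^*Y-A_E^*A_E\succeq0,\qquad \operatorname{res}(f,z)=\|Yf-zXf\|.$$

Then $A_E$ is the EDMD operator, and

$$\operatorname{res}(f,z)^2=\|(A_E-z)f\|^2+\|R^{1/2}f\|^2.\tag{2}$$

The kernel of $R$ consists of the observables whose sampled images lie in the dictionary. It is the preimage of the first forward intersection in [6].

### 2.3 Polynomial inequalities

We use three classical facts [22, 23]. Here $g\in\mathcal G_n$.

**(P1) Markov.** On the closure $D$ of a bounded Lipschitz domain, $\|\partial_jg\|_D\le Cn^2\|g\|_D$. By Taylor expansion, $|g(x+v)-g(x)|\le Cn^2|v|\,\|g\|_D$ for $x\in D$ and $|v|\le n^{-2}$.

**(P2) Bernstein.** If the real ball of radius $r_0$ about $x$ lies in $D$, then $|g(x+iv)|\le e^{n|v|/r_0}\|g\|_D$ for real $v$. On any fixed bounded subset of $\mathbb C^d$, $|g|\le e^{Cn}\|g\|_D$.

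**(P3) Bernstein–Walsh–Siciak.** For each complex neighborhood $U$ of a compact set $D\subset\mathbb R^d$, there are a smaller complex neighborhood $U'$ and constants $C,c_0>0$ with the following property. Every bounded holomorphic $u$ on $U$ has an approximant $g\in\mathcal G_n$ with $\sup_{U'}|u-g|\le Ce^{-c_0n}\sup_U|u|$.

## 3 A Projected Approximation Framework with Tolerances

### 3.1 Tilted projections and the filtered operator

Let $\Xi$ have independent standard complex Gaussian entries in an orthonormal basis of $\mathcal G_n$, drawn independently of the data. For $0<\eta\le1$, put

$$A=A_E+\eta\,\Xi R^{1/2}.\tag{3}$$

**Definition 1 (Filtered operator).** Fix $r,\tau>0$. An eigenvalue $z$ of $A$ is *retained* if $|z|\ge r/2$ and it has a unit eigenvector with $\operatorname{res}(f,z)\le\tau$. Let $\Pi$ be the spectral projection of $A$ for the retained eigenvalues. The filtered range is $\mathcal S=\operatorname{ran}\Pi$, and the filtered operator is $\Pi A$.

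**Remark 2 (Relation to PKOA).** Take the polar decomposition $(I-XX^*)Y=WR^{1/2}$ and set $P=\Pi(X^*+\eta\Xi W^*)$. Then $PX=\Pi$ and $PY=\Pi A$. Hence the filtered operator is the sampled Koopman action followed by a projection onto $\mathcal S$. The tilt changes nothing on $\ker R$. For noiseless data, every exact eigenpair in the dictionary with $|z|\ge r/2$ is retained.

The purpose of the tilt is to prevent the projection from hiding a residual. Let $\beta(z)\in[0,\infty]$ be the least constant such that

$$\operatorname{res}(f,z)\le\beta(z)\|(A-z)f\|\qquad\text{for all }f\in\mathcal G_n.$$

**Proposition 1 (A random tilt preserves residuals).** Fix the data, $z\in\mathbb C$ and $B\ge1$. Then

$$\mathbb E\big[\beta(z)\mathbf 1_{\|\Xi\|\le B}\big]\le42NB^2/\eta.$$

On the event $\|\Xi\|\le B$, also $\|(A-z)f\|\le2B\operatorname{res}(f,z)$.

*Proof.* The last assertion follows from (2) and (3). For the first, take a polar decomposition

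$$\begin{pmatrix}A_E-z\\R^{1/2}\end{pmatrix}=\begin{pmatrix}U\\V\end{pmatrix}Z,\qquad U^*U+V^*V=I.$$

Then $\operatorname{res}(f,z)=\|Zf\|$ and $A-z=QZ$, where $Q=U+\eta\Xi V$. Thus $\beta(z)\le\|Q^{-1}\|$.

Choose an orthonormal eigenbasis $e_j$ of $V^*V$, and put $t_j=\|Ve_j\|$. The vectors $Ve_j$ are orthogonal, so the columns $Qe_j$ are independent Gaussian vectors with covariances $\eta^2t_j^2I$.

Call $j$ large if $t_j>1/(4B)$. For such $j$, let $d_j$ be the distance from $Qe_j$ to the span of the other columns. Condition on those columns and project onto a unit vector orthogonal to them. This gives $\mathbb P(d_j<u)\le u^2/(\eta t_j)^2$, and hence $\mathbb E d_j^{-1}\le8B/\eta$.

Suppose $\|\Xi\|\le B$. Write $v=v_0+v_1$, with $v_1$ the part supported on the large indices. Then

$$\|v_1\|\le\|Qv\|\sum_{j\ \rm large}d_j^{-1},\qquad \|Qv_0\|\ge\frac{\sqrt{15}-1}{4}\|v_0\|\ge\tfrac12\|v_0\|.$$

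Since $\|Q\|\le2B$, we have $\|v_0\|\le2\|Qv\|+4B\|v_1\|$. Therefore $\|Q^{-1}\|\le2+5B\sum_{j\ \rm large}d_j^{-1}$. Taking expectations proves the claim. ∎

### 3.2 What a small residual certifies

Fix an integer $1\le J\le cn$, where $c\le1$ is a sufficiently small constant. Set

$$r=e^{-J},\qquad \kappa=(en/J)^J,\qquad\delta=e^{-cn}+\varepsilon.$$

We write $u\lesssim v$ if $u\le\kappa^Cv$. Since $\kappa\ge\max\{n,e^J,(n/J)^J\}$, this notation absorbs fixed powers of all three quantities. In this subsection, $n$ is large and $\varepsilon\le n^{-d-3}$.

The inverse of the chart $(\vartheta,s)$ extends holomorphically to $|\operatorname{Im}\vartheta_j|\le a_0$, $|s|\le a_0$, for some $0<a_0\le1$. Put $a=J/n$. Let $\mathcal T\subset\mathbb C^d$ be the image of $\{\vartheta\in\mathbb T^p,\ |s|\le a\}$, and write

$$H(u)=\sup_{D\cup\mathcal T}|u|.$$

**Lemma 1 (From samples to uniform bounds).** If $m\ge Cn^{2d}\log n$, then with probability at least $1-1/n$, for all $f\in\mathcal G_n$ and $z\in\mathbb C$,

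$$\|f\|\le2\|f\|_D,\qquad H(f)\lesssim\|f\|,\qquad H(Kf-zf)\lesssim\max(1,|z|)\big(\operatorname{res}(f,z)+\delta\|f\|\big).$$

The proof is in Appendix A.

For $u$ holomorphic near $D\cup\mathcal T$, write its Taylor series along $\Gamma$ as $\sum_\alpha u_\alpha(\vartheta)s^\alpha$. Let $c_{k,\alpha}(u)$ be the $k$th Fourier coefficient of $u_\alpha$. The linearization and Cauchy's estimate give

$$c_\nu(Ku)=z_\nu c_\nu(u),\qquad |c_{k,\alpha}(u)|\le a^{-|\alpha|}H(u).\tag{4}$$

Let $\ell$ be the least integer with $\lambda_*^\ell\le r/8$, so that $\ell\le CJ$. For a constant $C_0\ge1$ fixed in the next proof, define

$$\mathcal I=\{(k,\alpha):|k|\le C_0n,\ |\alpha|<\ell\}.$$

Then $|\mathcal I|\lesssim1$. Moreover, $\|\psi_\nu\|_D\lesssim1$ and $a^{-|\alpha|}\lesssim1$ for $\nu\in\mathcal I$.

**Proposition 2 (Rigidity).** On the event of Lemma 1, for all $f\in\mathcal G_n$, $r/4\le|z|\le2$ and $0<\rho\le1$,

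$$\Big\|f-\sum_{\nu\in\mathcal I,\ |z_\nu-z|<\rho}c_\nu(f)\psi_\nu\Big\|_D\lesssim\rho^{-1}\big(\operatorname{res}(f,z)+\delta\|f\|\big).\tag{5}$$

*Proof.* Put $h=Kf-zf$ and $Tu=\sum_{|\alpha|<\ell}u_\alpha(\vartheta)s^\alpha$. The function $Tu$ is defined on all of $\mathcal B$, and $TK=KT$.

*Step 1 (Taylor remainder).* Apply Cauchy's estimate on the complex line through $s$. It bounds the homogeneous Taylor term of degree $j$ by $H(u)(|s|/a)^j$. Where $|s|\le a/2$, sum the terms with $j\ge\ell$. At the other points of $D$, bound $u$ and $Tu$ separately. In both cases,

$$|u-Tu|\le(\ell+1)H(u)(2|s|/a)^\ell\lesssim H(u)|s|^\ell\qquad\text{on }D.\tag{6}$$

*Step 2 (Propagation along orbits).* The function $g=f-Tf$ satisfies $g\circ F-zg=h-Th$. Hence

$$g(x)=z^{-t}g(F^tx)-\sum_{i=0}^{t-1}z^{-i-1}(h-Th)(F^ix).$$

Orbits remain in $D$, and $|s(F^ix)|\le\lambda_*^i|s(x)|$. Also $\lambda_*^\ell/|z|\le1/2$. By (6), the first term tends to zero and the sum converges geometrically. We obtain

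$$\|f-Tf\|_D\lesssim H(h).\tag{7}$$

*Step 3 (High harmonics).* By (P2), $|f|\le e^{Cn}\|f\|_D$ on the fixed complex domain of the chart. Thus

$$|c_{k,\alpha}(f)|\le e^{Cn-a_0|k|}a_0^{-|\alpha|}\|f\|_D.$$

Since $\ell\le Cn$, we can fix $C_0$ so that the terms of $Tf$ with $|k|>C_0n$ contribute at most $e^{-n}\|f\|_D$ on $D$.

*Step 4 (Distant lattice points).* If $\nu\in\mathcal I$ and $|z_\nu-z|\ge\rho$, then (4) gives

$$|c_\nu(f)|=\frac{|c_\nu(h)|}{|z_\nu-z|}\lesssim\rho^{-1}H(h).$$

Sum over these indices, add Steps 2 and 3, and apply Lemma 1. ∎

**Remark 3 (The tolerance must decrease).** For fixed $J$, the loss in (5) is $n^{CJ}$. An exponent linear in $J$ is unavoidable. Consider a planar cycle of a flow, and let $0<|z|<\lambda_1^j$ for an integer $j\ge1$. Choose $\zeta$ with $\lambda_1^\zeta=z$. Then $|y|^\zeta$ is a $C^j$ eigenfunction with eigenvalue $z$. Jackson's theorem gives polynomials of degree $n$ with relative $L^2(\mu)$ residual $O(n^{-j})$, whether or not $z$ is in the lattice.

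## 4 Algorithm and Convergence

### 4.1 Data-driven algorithm

**Algorithm 1 (Tilted and filtered EDMD).**

*Input:* snapshot pairs, a degree $n$, and parameters $r,\eta,\tau$.

1. Orthonormalize $\mathcal G_n$ on the samples, and form $A_E$ and $R$.
2. Draw $\Xi$ and form $A$ from (3).
3. Compute the eigenpairs of $A$ and their residuals.
4. Return the retained eigenpairs and the range $\mathcal S$ of Definition 1.

The algorithm does not use the attractor, its period or the linearizing coordinates.

### 4.2 Convergence at a fixed time step

**Theorem 1 (Recovery of the lattice).** Under Assumptions 1 and 2 there are $C,c>0$ with the following property. Let $n\ge C$, $1\le J\le cn$ and $m\ge Cn^{2d}\log n$. With $r,\kappa,\delta$ as in Section 3.2, suppose that

$$\kappa^{-1}\le\eta\le1,\qquad \kappa^C\delta\le\tau\le\kappa^{-2C}.$$

Then the following hold with probability at least $1-3/n$.

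(i) *Completeness.* Each index $\nu=(k,\alpha)$ with $|k|\le cn$ and $|z_\nu|\ge r$ can be assigned a retained eigenvalue within $\kappa^C\delta$ of $z_\nu$. The assignment is injective when eigenvalues are counted with algebraic multiplicity.

(ii) *No pollution.* Every retained eigenvalue $z$ is within $\kappa^C\tau$ of some $z_\nu$ with $|k|\le Cn$. Every unit eigenvector passing the test is within $\tau^{2/5}$, uniformly on $D$, of

$$\operatorname{span}\{\psi_\nu:|k|\le Cn,\ |z_\nu-z|<\sqrt\tau/2\}.$$

(iii) *The orthogonal projector on the filtered range.* Suppose also that the points $z_\nu$ with $|k|\le Cn$ and $|z_\nu|\ge r/4$ are at least $\sqrt\tau$ apart for distinct indices. Then the retained eigenvalues are simple and correspond to distinct indices. Moreover, $\|Yf-XAf\|\le\kappa^C\tau\|f\|$ on $\mathcal S$. The spectrum of ordinary EDMD on $\mathcal S$ consists of one eigenvalue within $\kappa^C\tau$ of each of those lattice points.

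The bound on $|k|$ in (ii) matters because the full discrete-time lattice can be dense in circles. Parts (i) and (ii) require no separation or Diophantine condition.

*Proof.* We work on the event of Lemma 1. Its smallness condition on $\varepsilon$ follows from the hypotheses when $C$ is large.

*Step 1 (Approximate eigenfunctions).* Let $\mathcal I_0\subset\mathcal I$ be the set of indices in (i). On a fixed complex neighborhood of $D$, we have $|\psi_\nu|\le e^{C(|k|+|\alpha|)}$. On $\mathcal I_0$, the sum $|k|+|\alpha|$ is at most a fixed multiple of $cn$. Choose $c$ so small that (P3) gives $g_\nu\in\mathcal G_n$ with $H(\psi_\nu-g_\nu)\le e^{-cn}$ for all $\nu\in\mathcal I_0$.

By (P1), (4) and Lemma 1, for $\nu'\in\mathcal I$,

$$\operatorname{res}(g_\nu,z_\nu)\lesssim\delta,\qquad |c_{\nu'}(g_\nu)-\mathbf 1_{\nu=\nu'}|\lesssim\delta,\qquad |c_{\nu'}(f)|\lesssim\|f\|.\tag{8}$$

*Step 2 (A good tilt).* Take $B=nN$. Since $\mathbb E\|\Xi\|^2\le N^2$, we have $\|\Xi\|\le B$ with probability at least $1-n^{-2}$. For prescribed radii $\rho_1,\rho_2$, Proposition 1 and Markov's inequality show that, outside a further event of probability $1/n$,

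$$\sum_{\nu\in\mathcal I}\Big(\beta(z_\nu)+\sum_{j=1}^2\frac1{2\pi}\int_0^{2\pi}\beta(z_\nu+\rho_je^{it})\,dt\Big)\le\frac{126\,n|\mathcal I|NB^2}{\eta}\lesssim1.\tag{9}$$

This bound does not depend on the radii.

Choose $C$ so large that $\Theta=\kappa^{C/10}$ dominates $|\mathcal I|$, $2B$, $100/r$, and every factor hidden by $\lesssim$ in Lemma 1, (5), (8) and (9). The hypothesis on $\tau$ becomes

$$\Theta^{10}\delta\le\tau\le\Theta^{-20}.$$

We take $\rho_1=\Theta^7\delta$ and $\rho_2=5\Theta\tau$.

*Step 3 (Resolvent bounds).* Let $\mathcal Z=\{z_\nu:\nu\in\mathcal I\}$. Suppose that $r/4\le|z|\le2$ and $\operatorname{dist}(z,\mathcal Z)\ge\rho$, where $4\Theta\delta\le\rho\le1$. The sum in (5) is then empty. Absorbing the term containing $\delta$ gives

$$\|f\|\le4\Theta\rho^{-1}\operatorname{res}(f,z).\tag{10}$$

Consequently $\|(z-A)^{-1}\|\le4\Theta\beta(z)/\rho$.

Let $O$ be a connected component of the union of the closed discs of radius $\rho_j$ about $\mathcal Z$. Suppose that $O\subset\{r/4\le|z|\le2\}$. Its boundary consists of circular arcs at distance exactly $\rho_j$ from $\mathcal Z$. By (9),

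$$\frac1{2\pi}\int_{\partial O}\|(z-A)^{-1}\|\,|dz|\le4\Theta^2.\tag{11}$$

Finiteness of this integral excludes eigenvalues on $\partial O$. The Riesz projection $\Pi_O$ is therefore defined, and $\|\Pi_O\|\le4\Theta^2$.

*Step 4 (Completeness).* Take a component $O$ at radius $\rho_1$ that contains some $z_\nu$ with $\nu\in\mathcal I_0$. Its diameter is at most $2\Theta^8\delta$, so it lies in $\{r/2\le|z|\le2\}$. Integrate the identity

$$(z-A)^{-1}g_\nu=\frac{g_\nu}{z-z_\nu}+\frac{(z-A)^{-1}(A-z_\nu)g_\nu}{z-z_\nu}$$

over $\partial O$. Since $\|(A-z_\nu)g_\nu\|\le\Theta^2\delta$, estimate (11) gives

$$\|\Pi_Og_\nu-g_\nu\|\le4\Theta^4\delta/\rho_1=4\Theta^{-3}.$$

Consider the matrix $\big(c_{\nu'}(\Pi_Og_\nu)\big)$, indexed by the elements of $\mathcal I_0$ whose lattice points lie in $O$. It has size at most $\Theta$. By (8), its entries differ from those of the identity by at most $5\Theta^{-2}$, so it is invertible. Hence $O$ contains at least as many eigenvalues of $A$ as such indices.

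Let $z\in O$ be an eigenvalue, with unit eigenvector $f$. Then

$$\operatorname{res}(f,z)\le\operatorname{res}(f,z_\nu)+|z-z_\nu|\le(\beta(z_\nu)+1)|z-z_\nu|\le\Theta^{10}\delta\le\tau.$$

Thus all these eigenvalues are retained. This proves (i).

*Step 5 (No pollution).* Let $z$ be retained, and let $f$ be a unit eigenvector passing the test. If $|z|>2$, forward invariance gives

$$\|(Kf-zf)/z\|_D\ge\|f\|_D/2\ge1/4,$$

which contradicts Lemma 1. Hence $r/2\le|z|\le2$.

If $\operatorname{dist}(z,\mathcal Z)\ge\rho_2$, then (10) gives $1\le4/5$. So $z$ is within $\rho_2$ of $\mathcal Z$. Finally, (5) with $\rho=\sqrt\tau/2$ bounds the eigenvector error by $4\Theta\sqrt\tau\le\tau^{2/5}$. This proves (ii).

*Step 6 (The separated case).* Each retained eigenvalue now lies in a component $O$ at radius $\rho_2$ that is a single disc, with center $z_\nu$. For $f\in\operatorname{ran}\Pi_O$, estimates (11) and (9) give

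$$\operatorname{res}(f,z_\nu)\le\Theta\|(A-z_\nu)f\|\le4\Theta^3\rho_2\|f\|=20\Theta^4\tau\|f\|.$$

Apply (5) with $z=z_\nu$ and $\rho=\sqrt\tau$. For $f\ne0$,

$$\|f-c_\nu(f)\psi_\nu\|_D\le21\Theta^5\sqrt\tau\,\|f\|<\tfrac12\|f\|\le\|f\|_D.$$

Thus $c_\nu$ is injective on $\operatorname{ran}\Pi_O$, and this range has dimension one.

Every $f\in\mathcal S$ is the sum of at most $\Theta$ vectors $\Pi_Of$, each a multiple of an eigenvector passing the test. Hence $\|Yf-XAf\|\le4\Theta^3\tau\|f\|$. It follows that ordinary EDMD on $\mathcal S$ differs from $A|_{\mathcal S}$ by at most $4\Theta^3\tau$.

The unit eigenbasis of $A|_{\mathcal S}$ has condition number at most $4\Theta^3$. The Bauer–Fike discs therefore have radius at most $16\Theta^6\tau$, and they are disjoint. By continuity along the segment joining the two operators, each disc contains exactly one eigenvalue. This proves (iii). ∎

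**Corollary 1 (Three choices of parameters).** Under Assumptions 1 and 2, take $\eta=\kappa^{-1}$ and the sample size of Theorem 1. The following hold with the probability stated there.

(a) Let $\varepsilon=0$, fix $J$, and take $\tau=e^{-\sqrt n}$. Then Theorem 1 applies for all large $n$, and every fixed lattice point with $|z_\nu|\ge e^{-J}$ is recovered exponentially fast. This tolerance does not depend on the system.

(b) Let $\varepsilon=0$, $J=\lfloor c'n\rfloor$ and $\tau=e^{-cn/2}$, with $c'$ sufficiently small and $n$ large. Then at least $c''N$ eigenvalues are retained, for a constant $c''>0$. Every retained eigenvalue is within $e^{-cn/4}$ of a lattice point with $|k|+|\alpha|=O(n)$.

(c) Fix $J$ and let $\varepsilon>0$ be small. Take $n=\lceil c^{-1}\log(1/\varepsilon)\rceil$ and $\tau=2\kappa^C\varepsilon$. Then the eigenvalue errors in (i) and (ii) are $O\big(\varepsilon\log^{2CJ}(1/\varepsilon)\big)$.

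*Proof.* For (a) and (c), use $\kappa=O(n^J)$. For (b), choose $c'$ so that $\kappa^{2C}\le e^{-cn/2}$. This is possible because $c'\log(e/c')\to0$ as $c'\to0$. The number of indices in (i) is then at least a constant times $n^pJ^q$, which has order $N$. ∎

In (b), the tilt is exponentially small. The fraction of the dictionary recovered is of the largest possible order.

### 4.3 The orthogonal projector for the generator

Let $\Gamma$ be a limit cycle of an analytic flow with linearizing coordinates (1), and let $q=d-1$. Its generator $\mathcal L$ has the lattice eigenvalues $\zeta_\nu=ik\omega+\alpha\cdot\sigma$.

Choose any regular analytic parametrization $\gamma(\theta)$ of $\Gamma$, oriented with the flow. Choose also an analytic transverse frame $E(\theta)$ and an analytic closed curve $\xi_*(\theta)$ in the open unit ball $\mathbb B\subset\mathbb R^q$. These define tubes

$$x=\gamma(\theta)+wE(\theta)(\xi-\xi_*(\theta)),\qquad(\theta,\xi)\in\mathbb T\times\mathbb B.$$

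The cycle need not be centered in the tube, and $\theta$ need not be the asymptotic phase.

In these coordinates, $\mathcal L=a_w\partial_\theta+b_w\cdot\nabla_\xi$. As $w\to0$, we have $a_w\to\bar a(\theta)>0$, and $b_w$ tends to a field $\bar b(\theta,\xi)$ that is affine in $\xi$. We call the tubes *strictly trapping* if

$$\bar b(\theta,\xi)\cdot\xi<0\qquad\text{whenever }|\xi|=1.$$

Such tubes always exist: take $\xi_*=0$ and the frame given by a real Jordan basis of $B$ in Remark 1.

Let $\mu$ be the normalized restriction to the tube of a fixed positive analytic density near $\Gamma$. Define

$$\mathcal G=\operatorname{span}\{e^{ik\theta}\xi^\alpha:|k|\le n_1,\ |\alpha|\le n_2\},\qquad \mathcal L_{\mathcal G}=P_{\mathcal G}^\mu\mathcal L|_{\mathcal G},$$

where $P^\mu_{\mathcal G}$ is the $L^2(\mu)$-orthogonal projector. For each fixed dictionary, $\mathcal L_{\mathcal G}$ is the derivative of population EDMD at $\Delta t=0$.

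**Theorem 2 (Convergence without a filter).** For strictly trapping tubes there is $w_0>0$ such that the following holds for each fixed $0<w\le w_0$. Let $\Omega\subset\mathbb C$ be bounded and open, with no lattice point on its boundary. If $n=\min(n_1,n_2)$ is large, the eigenvalues of $\mathcal L_{\mathcal G}$ in $\Omega$, counted with algebraic multiplicity, are in bijection with the indices $\nu$ such that $\zeta_\nu\in\Omega$. The errors are $O(e^{-cn})$.

*Proof.* Let $E_j$ project $L^2(\mathbb B,d\xi)$ onto the orthogonal polynomials of degree $j$, and put $\mathcal N=\sum_j jE_j$. For a constant $t\ge2$ to be chosen, define Hilbert spaces $\mathcal H_0$ and $\mathcal H_1$ by

$$\|f\|_0^2=\sum_jt^{2j}\|E_jf\|_{L^2(d\theta\,d\xi)}^2,\qquad \|f\|_1^2=\|f\|_0^2+\|\mathcal Nf\|_0^2+\|\partial_\theta f\|_0^2.$$

The inclusion $\mathcal H_1\subset\mathcal H_0$ is compact. The $L^2(d\theta\,d\xi)$ projector $Q$ onto $\mathcal G$ is orthogonal in both spaces.

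*Step 1 (Affine transverse fields).* If $u\in\operatorname{ran}E_j$, then $\xi\cdot\nabla u-ju$ has degree less than $j$. The divergence theorem gives

$$\int_{\partial\mathbb B}|u|^2=(2j+q)\int_{\mathbb B}|u|^2.\tag{12}$$

Let $b$ be a real affine field. The operator $b\cdot\nabla$ does not raise degrees. If $v\in\operatorname{ran}E_i$ with $i<j$, integration by parts gives

$$\langle b\cdot\nabla u,v\rangle=\int_{\partial\mathbb B}(b\cdot\xi)u\bar v.$$

By (12), $\|E_i(b\cdot\nabla)E_j\|\le Cj$. The same bound holds for $i=j$, because $E_j\xi_k\partial_lE_j=E_j\xi_kE_{j-1}\partial_lE_j$.

Summing the block diagonals shows that $\|b\cdot\nabla f\|_0\le C\|\mathcal Nf\|_0$. The part that lowers degrees is bounded by $Ct^{-1}\|\mathcal Nf\|_0$. These constants do not depend on $t$. For $b=\bar b$, strict trapping and (12) also give

$$\operatorname{Re}\langle\bar b\cdot\nabla u,u\rangle=\tfrac12\int_{\partial\mathbb B}(\bar b\cdot\xi)|u|^2-\tfrac12(\operatorname{div}\bar b)\int_{\mathbb B}|u|^2\le(C-cj)\int_{\mathbb B}|u|^2.$$

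*Step 2 (A uniform estimate).* Up to a constant factor, $d\mu=h_w\,d\theta\,d\xi$, where $h_w\to\bar h(\theta)>0$. Put $\mathcal L_0=\bar h(\bar a\partial_\theta+\bar b\cdot\nabla)$. Step 1 and integration by parts in $\theta$ give, for $f\in\mathcal G$,

$$-\operatorname{Re}\langle\mathcal L_0f,\mathcal Nf\rangle_0\ge(c-C/t)\|\mathcal Nf\|_0^2-C\|f\|_0\|\mathcal Nf\|_0,$$

$$\operatorname{Re}\langle\mathcal L_0f,\partial_\theta f\rangle_0\ge c\|\partial_\theta f\|_0^2-C\|\mathcal Nf\|_0\|\partial_\theta f\|_0.$$

Fix $t$ large. Both $\mathcal Nf$ and $\partial_\theta f$ belong to $\mathcal G$, so we may replace $\mathcal L_0f$ by $Q\mathcal L_0f$ in these inequalities. It follows that

$$\|f\|_1\le C(\|Q\mathcal L_0f\|_0+\|f\|_0).$$

Multiplication by $\xi_l$ is block tridiagonal and has norm at most $3t$ on $\mathcal H_0$. Hence a function holomorphic in $\xi$ on the polydisc of radius $6t$ acts with norm at most $2^q$ times its supremum.

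The coefficients $a_w,b_w,h_w$ converge uniformly on this polydisc. Thus $h_w\mathcal L\to\mathcal L_0$ in the operator norm from $\mathcal H_1$ to $\mathcal H_0$. For small $w$, also $\operatorname{Re}\langle h_wf,f\rangle_0\ge c\|f\|_0^2$.

The projectors $P^\mu_{\mathcal G}=(Qh_w|_{\mathcal G})^{-1}Qh_w$ are therefore uniformly bounded on $\mathcal H_0$. Since $Qh_w\mathcal Lf=Qh_w\mathcal L_{\mathcal G}f$, we obtain

$$\|f\|_1\le C\big(\|\mathcal L_{\mathcal G}f\|_0+\|f\|_0\big),\qquad f\in\mathcal G,\tag{13}$$

uniformly in $n_1,n_2$.

Decrease $w_0$ so that $e^{\pm i\vartheta}$ and the $s_j$ are holomorphic on the same polydisc, for $\theta$ in a complex strip. Truncating Fourier–Taylor series then gives $\|\psi_\nu-Q\psi_\nu\|_1\le C_\nu e^{-cn}$ for every $\nu$.

*Step 3 (The limiting eigenspaces).* Let $\mathcal E_\zeta=\operatorname{span}\{\psi_\nu:\zeta_\nu=\zeta\}$, which is finite-dimensional. We claim that

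$$f\in\mathcal H_1,\quad(\mathcal L-\zeta)f\in\mathcal E_\zeta\quad\Longrightarrow\quad f\in\mathcal E_\zeta.\tag{14}$$

By (P1), (P2) and the exponential weights, $f$ is analytic in $\xi\in\mathbb B$, with $H^1$ dependence on $\theta$. Its Taylor coefficients along $\Gamma$ solve a triangular system of linear ordinary differential equations in $\theta$. They are therefore smooth, by induction on the degree.

We may thus rewrite this formal series in the coordinates $(\vartheta,s)$. The equation gives $c_\nu(f)=0$ whenever $\zeta_\nu\ne\zeta$. After subtracting an element of $\mathcal E_\zeta$, all Taylor coefficients vanish. Analyticity in $\xi$ proves (14).

*Step 4 (Spectral convergence).* On any compact set avoiding the lattice, the resolvents of $\mathcal L_{\mathcal G}$ are uniformly bounded for large $n$. Otherwise there are unit vectors $f_n$ and points $\zeta^{(n)}\to\zeta$ in that set with $(\mathcal L_{\mathcal G}-\zeta^{(n)})f_n\to0$. By (13), a subsequence converges weakly in $\mathcal H_1$ and strongly in $\mathcal H_0$. Testing against fixed dictionary elements shows that its nonzero limit satisfies $(\mathcal L-\zeta)f=0$. This contradicts (14).

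Now let $\zeta$ be a lattice point, and let $\Pi_\zeta$ be the Riesz projection of $\mathcal L_{\mathcal G}$ for a small fixed circle isolating it. For $\psi\in\mathcal E_\zeta$,

$$\|(\mathcal L_{\mathcal G}-\zeta)Q\psi\|_0=\|P^\mu_{\mathcal G}(\mathcal L-\zeta)(Q\psi-\psi)\|_0\le Ce^{-cn}\|\psi\|_0.\tag{15}$$

The resolvent identity used in Theorem 1 gives $\Pi_\zeta Q\psi\to\psi$. Hence $\operatorname{rank}\Pi_\zeta\ge\dim\mathcal E_\zeta$ for large $n$.

Suppose the rank is larger along a subsequence. Choose invariant subspaces of $\operatorname{ran}\Pi_\zeta$ of dimension $\dim\mathcal E_\zeta+1$. The contour integral bounds $\mathcal L_{\mathcal G}$ uniformly on them. By (13), orthonormal bases converge along a further subsequence. Their limit spans an $\mathcal L$-invariant subspace of $\mathcal H_1$ of the same dimension, with spectrum in the closed disc. By (14), it is contained in $\mathcal E_\zeta$, a contradiction.

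Thus $\operatorname{ran}\Pi_\zeta=\Pi_\zeta Q\mathcal E_\zeta$. By (15), $\mathcal L_{\mathcal G}-\zeta$ has norm $O(e^{-cn})$ on this space. ∎

## 5 Example: The Van der Pol Oscillator

Consider the system used in [6],

$$\dot x_1=x_2,\qquad\dot x_2=0.3(1-x_1^2)x_2-x_1.$$

Its hyperbolic limit cycle $\Gamma$ attracts every point except the origin. The origin is an unstable focus with exponents $\alpha_\pm$. Fix $\Delta t>0$. Use noiseless data, a density bounded below on a compact Lipschitz region, and the parameters of Corollary 1(a).

### 5.1 Sampling around the cycle

Let $D$ be forward invariant, contain $\Gamma$ in its interior, and omit the origin. By Remark 1, Theorem 1 recovers the points $e^{(ik\omega+j\sigma)\Delta t}$ above the cutoff.

For almost every $\Delta t$, one has $|e^{ik\omega\Delta t}-1|\ge c|k|^{-2}$ for $k\ne0$. The separation in part (iii) then holds for large $n$. In that case the orthogonal projector on the filtered range recovers the lattice with no duplicates.

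### 5.2 Sampling around the equilibrium

Let $D$ lie strictly inside the cycle, contain the origin in its interior, and satisfy $F^{-1}(D)\subset D$. Exchanging the members of each snapshot pair gives samples of $F^{-1}$ on $F(D)$. Poincaré's theorem linearizes the focus, so Theorem 1 applies with $p=0$. The reciprocals of the retained eigenvalues converge to points $e^{(j\alpha_++j'\alpha_-)\Delta t}$, with $j,j'\in\mathbb N$.

### 5.3 Sampling both invariant sets

Let $D_0$ be the closed region bounded by $\Gamma$.

**Proposition 3 (Only the eigenvalue one survives).** Let $D$ be forward invariant, with $D_0\subset\operatorname{int}D$. For large $n$, with probability at least $1-1/n$, every retained eigenvalue satisfies $|z-1|\le\sqrt\tau$.

*Proof.* The proof of Lemma 1 does not require $D\subset\mathcal B$. Take an eigenvector passing the test, normalize it by $\|f\|_D=1$, and put $h=Kf-zf$. As before, $|z|\le2$ and $H(h)\le n^C\tau$. Call a quantity negligible if it is $O(n^{-b})$ for every $b$. Suppose that $|z-1|>\sqrt\tau$.

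We first show that $\|f\|_{D_0}$ is negligible. Since $F(D_0)=D_0$,

$$\big||z|-1\big|\,\|f\|_{D_0}\le\|h\|_D.$$

This settles the case $\big||z|-1\big|\ge1/n$.

In the remaining case, note that $f(0)=h(0)/(1-z)$ is negligible. Fix $b>2$. By hyperbolicity, every point of $D_0$ is within $n^{-b}$ of a point $x\in D_0$ with $|F^{-t}x|\le n^{-b}$ for some $t\le C_b\log n$. We have

$$f(x)=z^tf(F^{-t}x)+\sum_{i<t}z^ih(F^{-i-1}x),$$

and $|z|^i\le2$ for $i\le t$. By (P1), $\|f\|_{D_0}=O(n^{2-b})$. Since $b$ was arbitrary, this norm is negligible.

Markov's inequality on $D_0$ now makes all derivatives of order less than $\ell$ negligible on $\Gamma$. Here $\ell$ is fixed. Thus $Tf$ is negligible on $D_1=D\setminus\operatorname{int}D_0$. This set is compact, forward invariant and contained in the basin, so the proof of (7) applies on it. Hence $f-Tf$ is negligible on $D_1$ as well. This contradicts $\|f\|_D=1$. ∎

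## 6 Conclusion and future work

For an analytically linearizable limit cycle sampled on a forward-invariant neighborhood within its basin, a polynomial dictionary can recover a number of Koopman eigenvalues proportional to its size, even when its exact invariant core is trivial. A tolerance that decreases with the degree separates the lattice from the surrounding continuum of $L^2$ eigenvalues. A small random change of projection ensures that the lattice appears in the computed spectrum. For the generator on a thin, strictly trapping tube, with Fourier–polynomial dictionaries and an analytic density, the orthogonal projector alone suffices.

Several questions remain. We have not shown that the tilt can be omitted at a fixed time step, or that the finite-tolerance forward–intersection chain of [6] finds the range $\mathcal S$. Our arguments do not cover resonant cycles that fail to be linearizable, or sampling regions that are not invariant. The constants are not optimized, and performance at small degrees has not been tested.

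## Appendix A: Auxiliary Result

*Proof of Lemma 1.* The map $F$ has a bounded holomorphic extension to a neighborhood of $D$. By (P2), $|Kf|\le e^{Cn}\|f\|_D$ there. If $c$ is small, $\mathcal T$ lies in the neighborhood supplied by (P3). Hence there is a fixed integer $b\ge1$ such that every $f\in\mathcal G_n$ has a $g\in\mathcal G_{bn}$ with

$$H(Kf-g)\le e^{-n}\|f\|_D.\tag{16}$$

Every point of $\mathcal T$ is within $CJ/n$ of $\Gamma\subset\operatorname{int}D$. By (P2),

$$H(u)\le e^{CJ}\|u\|_D\qquad\text{for all }u\in\mathcal G_{bn}.\tag{17}$$

Cover $D$ by $O(n^{2d})$ balls centered in $D$, each of radius a sufficiently small multiple of $n^{-2}$. By the cone condition for Lipschitz domains, each ball has $\mu$-mass at least a constant times $n^{-2d}$. Chernoff's inequality shows that, with probability at least $1-1/n$, every ball contains at least half its expected number of samples.

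By (P1), a polynomial $u\in\mathcal G_{bn}$ has modulus at least $\|u\|_D/2$ throughout a ball containing its maximum point. Therefore

$$\|u\|_D\le Cn^d\Big(\frac1m\sum_i|u(x_i)|^2\Big)^{1/2}.\tag{18}$$

By (P1), the measurement errors change each value of $f$ by at most $Cn^2\varepsilon\|f\|_D$. Since $\varepsilon\le n^{-d-3}$, this gives $\|f\|\le2\|f\|_D$. Together with (17) and (18), it also gives $H(f)\lesssim\|f\|$.

Finally, let $u=(g-zf)/\max(1,|z|)$. Its root-mean-square value at the points $x_i$ is at most

$$\operatorname{res}(f,z)+(e^{-n}+Cn^2\varepsilon)\|f\|_D.$$

Applying (18), (17) and (16) proves the last assertion. ∎
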